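# Penalize the Loss or Penalize the Reward: Exact Rates for Support-Constrained Preference Fine-Tuning of Large Language Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline preference fine-tuning can push a language model toward responses that the data do not support. One remedy adds an on-policy penalty to the Direct Preference Optimization (DPO) loss, such as the negative log-density of the model's own responses or its reverse KL divergence from the reference model. Existing analyses either move the penalty into the reward or assume that a whole ball of policies is covered. We ask whether the location of the penalty matters, and show that it changes the sample complexity exponentially. In the reward, a logarithmic penalty has worst-case regret of order $1/\log n$. In the loss, it has worst-case regret of exact order $(C\log|\Pi|/n)^{1/4}\sqrt{\log C}$, where $C$ is a single-policy coverage coefficient. It also recovers the target policy of DPO at the minimax rate, up to one logarithm. We then determine the rate exponent of every power of the density in both locations. Bounded penalties still give polynomial rates in the loss, while penalties stronger than the inverse density are inconsistent there. The two locations give the same rate only for the inverse density.

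## 1. Introduction

Firms that adapt a large language model (LLM) to a task such as answering customer reviews usually work from a fixed dataset. A model can fit the comparisons in that dataset and still favor poor responses that never appear in it. Wang and Ge (2026) address this by adding to the DPO objective (Rafailov et al. 2023) the expected log-density of the model's own responses under a density model of the data. Hybrid Preference Optimization (HyPO; Song et al. 2024) instead subtracts an on-policy reverse KL divergence. Neither method needs new labels.

Three difficulties have left the statistical behavior of these objectives open. *First*, the equivalence between DPO and reward maximization does not survive the addition of a penalty to the loss. The guarantee of Wang and Ge is proved for a simplified objective, which moves the penalty into the reward and replaces the log-density by the inverse density. *Second*, logarithmic penalties are too weak to induce pessimism (Huang et al. 2024), so the usual route to a single-policy guarantee is closed. *Third*, the penalty is averaged over prompts, so a policy can save penalty on one prompt and spend it on another.

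We analyze the penalized loss itself. It needs no pessimism, because overrating an unseen response does not improve the likelihood, and the penalty only has to break a tie. The third difficulty is what limits the method. It fixes the regret at $n^{-1/4}$, against $1/\log n$ for the same penalty in the reward.

## 2. LITERATURE REVIEW

### 2.1 Support Constraints

Wu et al. (2022) use a variational log-density penalty in offline reinforcement learning. Gabbianelli et al. (2024) and L. Wang et al. (2024) prove bandit guarantees in terms of the inverse-density coverage coefficient. Wang and Ge (2026) bring both ideas to preference fine-tuning and obtain the rate $n^{-1/2}$ for the inverse density placed in the reward. These results do not cover a density penalty added to the preference loss.

### 2.2 Coverage in Preference Fine-Tuning

The closest work is that of Song et al. (2024), whose analysis assumes that every policy in a KL ball is covered. They conjecture that KL-regularized reward maximization fails under single-policy coverage. Huang et al. (2024) exhibit such failures using a rarely observed response, a device that we also use. Their $\chi$PO method changes the link function of DPO and attains $n^{-1/2}$ against every covered comparator when implicit rewards are bounded. Liu et al. (2024) obtain pessimism from a supervised loss under convexity conditions, and Barla et al. (2026) obtain it from ensembles in tabular problems. Zhao et al. (2025) prove fast rates for the KL-regularized objective using explicit pessimism and a coverage coefficient that depends on the function class.

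To our knowledge, no polynomial single-policy rate has been proved for DPO with an on-policy logarithmic penalty.

## 3. PREFERENCE FINE-TUNING WITH AN ON-POLICY PENALTY

### 3.1 Overview

We use the sampling model of Wang and Ge's theoretical analysis. Each prompt $x$ has finitely many responses, and the reference policy $\mu=\pi_{\rm ref}$ is positive on them. Each of $n$ independent samples consists of $x\sim\rho$, two independent responses $y,y'\sim\mu(\cdot|x)$, and a label that prefers $y$ with probability $\sigma(r^*(x,y)-r^*(x,y'))$. Here $\sigma$ is the logistic function and $r^*$ takes values in $[0,R]$, with $R\ge1$.

Write $\mathcal V(\pi)$ for the expected true reward of $\pi$. Put $\pi_{r,\beta}\propto\mu e^{r/\beta}$ and $\pi_\beta=\pi_{r^*,\beta}$. With $y_w$ and $y_l$ the preferred and less preferred responses, the DPO objective is

$$\mathcal J_{pl}(\pi)=\frac1n\sum_{i=1}^n\log\sigma\left(\beta\log\frac{\pi(y_{w,i}|x_i)}{\mu(y_{w,i}|x_i)}-\beta\log\frac{\pi(y_{l,i}|x_i)}{\mu(y_{l,i}|x_i)}\right).$$

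For a penalty $P_x$, the *loss-side* method returns

$$\hat\pi\in\arg\max_{\pi\in\Pi}\ \mathcal J_{pl}(\pi)-\frac\lambda n\sum_{i=1}^nP_{x_i}(\pi).\tag{1}$$

Let $q(y|x)>0$ be a density model fixed before the samples are drawn, with $\sum_yq(y|x)\le1$. This includes $q=\mu$, and also the exponential of an evidence lower bound. Put $\phi_\alpha(w)=(w^\alpha-1)/\alpha$ and $\phi_0=\log$. We study

$$P^\alpha_x(\pi)=\mathbb E_{y\sim\pi}\,\phi_\alpha\!\left(\frac1{q(y|x)}\right),\qquad P_x^{\rm KL}(\pi)=\mathbb E_{y\sim\pi}\log\frac{\pi(y|x)}{q(y|x)}.$$

With $P^0$, Equation 1 is the objective of Wang and Ge. With $P^{\rm KL}$ and $q=\mu$, it is HyPO. We call these two the *logarithmic penalties*.

**Assumption 3.1.1** (Realizability). $\Pi$ is a finite class of positive policies that contains $\pi_\beta$.

**Assumption 3.1.2** (Single-policy coverage). $\mathbb E_{x\sim\rho,\,y\sim\pi_\beta}[w]\le C$, where $w=1/q$ for $P^\alpha$ and $w=\pi_\beta/q$ for $P^{\rm KL}$.

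The other members of $\Pi$ need not be covered, and no bound is placed on their implicit rewards. Fix $\varepsilon>0$ with

$$\varepsilon^2\ge\frac{\log(2|\Pi|)}n+\mathbb E_{x\sim\rho}\sum_y\left(\sqrt q-\sqrt\mu\right)_+^2,\qquad\text{and set}\qquad T=\frac{\sqrt C\,\varepsilon}\beta,\quad L=\log\frac e\varepsilon .$$

Divergences between policies are averaged over $\rho$ unless a prompt is fixed. The positive constants $K,\kappa$ and those in $\lesssim$ depend only on $R$ and $\alpha$ unless stated otherwise. Table 1 summarizes the analysis.

Table 1. Research questions, gaps and results.

| Question | Gap | Result |
|---|---|---|
| Does a logarithmic penalty in the loss work? | Earlier proofs change the objective or cover many policies | Polynomial single-policy guarantee (Theorem 3.2) |
| How well does it work? | No lower bound for this objective | Exact order in $n$, $C$ and $\log\lvert\Pi\rvert$ (Theorem 4.2) |
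| Which penalty belongs where? | The two locations have not been compared | Exponents for every power (Theorem 4.3) |

### 3.2 Theoretical Guarantee for Logarithmic Penalties

The first theorem is proved in Appendix A-1.

**Theorem 3.2** Under Assumptions 3.1.1 and 3.1.2, let $\sqrt C\varepsilon\le\beta\le1$ and $\lambda=\varepsilon^2/(LT)$. For either logarithmic penalty,

$$\mathbb E\,\mathrm{TV}(\hat\pi,\pi_\beta)\lesssim LT,$$

and for every policy $\pi$,

$$\mathcal V(\pi)-\mathbb E\,\mathcal V(\hat\pi)\le\beta\,\mathbb D_{\rm KL}[\pi\|\mu]+K\left(\beta+\frac{LT}{\log(e/\beta)}\right).$$

*Remarks:* For fixed $\beta$ and $q=\mu$, the target policy is recovered at rate $n^{-1/2}\log n$. The density error in $\varepsilon$ is one-sided, so replacing a density by its evidence lower bound can increase only $C$.

For HyPO it is enough to cover any unregularized optimal policy $\pi^*$. If $Y_x^*$ is the set of optimal responses, then $\pi_\beta/\mu\le1/\mu(Y^*_x)\le\sum_y(\pi^*)^2/\mu$. Thus $C$ may be the usual concentrability coefficient of $\pi^*$, whatever the number of responses. If $\Pi$ is generated by rewards in $[0,R]$, the proof also bounds HyPO's expected KL-regularized suboptimality by $KLT$.

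### 3.3 Theoretical Guarantee for Power Penalties

The same proof handles weaker and stronger penalties.

**Theorem 3.3** Under Assumptions 3.1.1 and 3.1.2, let $\sqrt C\varepsilon\le\beta\le1$ and use $P^\alpha$. Take $\lambda=\varepsilon^2/(C^\alpha T^{1-\alpha})$ if $0<\alpha\le1$, and $\lambda=\varepsilon^2/T$ if $\alpha<0$. For every policy $\pi$,

$$\mathcal V(\pi)-\mathbb E\,\mathcal V(\hat\pi)\le\beta\,\mathbb D_{\rm KL}[\pi\|\mu]+K\beta+K\begin{cases}\beta^{2\alpha/(1+\alpha)}\,T,&0<\alpha\le1,\\ (C^{-\alpha}T)^{1/(1-\alpha)},&\alpha<0.\end{cases}$$

*Remarks:* For $\alpha<0$ the penalty is bounded. At $\alpha=-1$ the objective just adds the expected probability $\lambda\mathbb E_\pi[q]$ to the likelihood. With $q=\mu$, this already gives regret $O(n^{-1/6})$.

## 4. WORST-CASE EVALUATION

### 4.1 Instances and Benchmark Method

From now on $q=\mu$, and $C^\pi=\mathbb E_\pi[1/\mu]$ is the coverage coefficient used by Wang and Ge. For $C\ge8$ and an integer $d\ge1$, let $\mathcal I(C,d)$ consist of the instances $(\rho,\mu,r^*,\mathcal R)$ such that:

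- $\mathcal R$ is a class of at most $2^d$ rewards with values in $[0,R]$, and $r^*\in\mathcal R$;
- $C^{\pi_\beta}\le C$ for every $\beta>0$.

By Fatou's lemma, the optimal policy $\pi^*=\lim_{\beta\to0}\pi_\beta$ then satisfies $C^{\pi^*}\le C$.

The loss-side method uses $\Pi=\{\pi_{r,\beta}:r\in\mathcal R\}$. The *reward-side* benchmark fits $\hat r\in\mathcal R$ by maximum likelihood. On each prompt, it returns the distribution $\tilde\pi$ maximizing

$$\mathbb E_{y\sim\pi}\hat r(x,y)-\beta\,\mathbb D_{\rm KL}[\pi\|\mu]-\lambda P_x(\pi).\tag{2}$$

With $P^1$, this is the simplified objective of Wang and Ge. We score each method by its best-tuned worst-case regret

$$\mathcal E=\inf_{\beta,\lambda>0}\ \sup_{\mathcal I(C,d)}\ \mathbb E\left[\mathcal V(\pi^*)-\mathcal V(\text{output})\right].$$

### 4.2 The Exact Rate of Logarithmic Penalties

The next theorem is proved in Appendix A-3.

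**Theorem 4.2** There is an absolute constant $N_0$ such that, if $n/d\ge\max(N_0,2C^2)$, the loss-side method with either logarithmic penalty satisfies

$$\mathcal E\asymp\left(\frac{Cd}n\right)^{1/4}\sqrt{\log C}.$$

*Remarks:* An undetectable reward error can move probability of order $T=\sqrt C\varepsilon/\beta$ and thereby lower the penalty. This saving pays for unsupported responses on another prompt. Balancing $T$ against the bias $\beta\log C$ gives the fourth root.

In particular, under DPO realizability, the $n^{-1/2}$ rate in Theorem 3.4.3 of Wang and Ge (2026) does not carry over from their simplified objective to the one they train. The trained objective does have the single-policy property that they sought, at a slower rate and with coverage measured at $\pi_\beta$.

### 4.3 Comparison of the Two Locations

The two columns of Table 2 are established in Appendices A-3 and A-4.

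**Theorem 4.3** Fix $R$, $\alpha$, $C\ge8$ and $d\ge1$. As $n\to\infty$, $\mathcal E$ has the order shown in Table 2.

Table 2. Best-tuned worst-case regret.

| Penalty | In the loss | In the reward |
|---|---|---|
| $P^\alpha$, $\alpha<0$ | $n^{-1/(4-2\alpha)}$ | $1/\log n$ |
| $P^0$ or $P^{\rm KL}$ | $n^{-1/4}$ | $1/\log n$ |
| $P^\alpha$, $0<\alpha\le1$ | $n^{-(1+\alpha)/4}$ | $n^{-\alpha/(1+\alpha)}$ |
| $P^\alpha$, $\alpha>1$ | $1$ | $n^{-\alpha/(3\alpha-1)}$, up to a factor $\log n$ |

*Remarks:* The loss is the strictly better location for $\alpha<1$, and the reward is strictly better for $\alpha>1$. The simplification of Wang and Ge uses the one exponent at which the two agree. The reward-side upper bound at $\alpha=1$ is theirs, and the slow rate for KL in the reward is essentially due to Huang et al. (2024).

### 4.4 Policy Recovery and the Role of Entropy

Two further lower bounds, proved in Appendix A-3, delimit Theorem 3.2.

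**Proposition 4.4.1** Let $C\ge20$ and $\sqrt{Cd/n}\le\beta\le1/\log C$. Every estimator of $\pi_\beta$ has expected total variation error $\gtrsim\beta^{-1}\sqrt{Cd/n}$ on some instance in $\mathcal I(C,d)$.

**Proposition 4.4.2** For all $n\ge2$ and $\beta,\lambda>0$, there is an instance with $|\mathcal R|\le2$ and an optimal policy of coverage at most $4$ on which the loss-side method with $P^0$ has expected regret $\gtrsim1/\log n$.

*Remarks:* By the first proposition, both logarithmic penalties estimate $\pi_\beta$ at the minimax rate up to the factor $L$. By the second, $P^0$ needs more than one well-covered optimal policy. It fails when a good answer has many individually unlikely paraphrases. The penalty $P^{\rm KL}$, which is $P^0$ minus the entropy of the policy, does not have this weakness.

## 5. CONCLUSION AND DISCUSSION

### 5.1 Research Contribution

We have shown that DPO with an on-policy logarithmic penalty learns under single-policy coverage, and we have determined its exact worst-case regret. The guarantee covers the objective of Wang and Ge and removes the KL-ball coverage assumption for HyPO. Table 2 shows that a penalty's behavior in the reward is a poor guide to its behavior in the loss.

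### 5.2 Practical Implication

A mild support penalty belongs in the loss, and a severe one belongs in the reward. Since natural language has many paraphrases, the theory favors pairing a log-density term with an entropy bonus of equal weight. Logarithmic penalties are nearly optimal for reproducing $\pi_\beta$. For unregularized reward, they are slower in the worst case than $\chi$PO.

### 5.3 Future Work

Our results concern exact maximizers, a density model fitted on separate data, and pairs drawn from the reference policy. We report no experiments. It remains to treat stochastic optimization, and less preferred responses that are generated by a separate model, as in Wang and Ge's application.

# Appendix A-1

This appendix proves Theorems 3.2 and 3.3 from the supporting lemmas in Appendix A-2.

Fix a prompt $x$ and a policy $\nu\in\Pi$. In this appendix and the next, $\pi$ abbreviates $\pi_\beta$. Let $g=\log(\nu/\pi)-b$, where the constant $b=b(x,\nu)$ is chosen in Lemma A-2-1. Define

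$$f=\min(g^2,\beta^{-2}),\qquad s^2=\sum_yqf,\qquad c=\mathbb E_\pi w,\qquad t=\sqrt c\,s,$$

$$B=\{y:g>1\},\qquad U=\mathbb E_\nu[\beta\sqrt f\,1_B],\qquad D=P_x(\nu)-P_x(\pi).$$

Thus $B$ is the set of responses that $\nu$ overrates, and $1\le f\le\beta^{-2}$ on $B$. The mass on $B$ will be measured by $G$ and bounded by a budget $M$:

| Penalty | $G$ | $M$ |
|---|---|---|
| logarithmic | $\mathbb E_\nu[1_B\log(ef)]$ | $LT$ |
| $0<\alpha\le1$ | $\mathbb E_\nu[1_Bw^\alpha]$ | $C^\alpha T^{1-\alpha}$ |
| $\alpha<0$ | $c^\alpha\nu(B)$ | $T$ |

In each case $\lambda=\varepsilon^2/M$. For a function $F(x,\nu)$, write $\langle F\rangle=\mathbb E\frac1n\sum_iF(x_i,\hat\pi)$. This is an expectation, so Hölder's inequality applies to it, and $\langle c\rangle\le C$.

**Proof.** *Step 1: the budget.* Put $z^2=\beta^2\langle s^2\rangle/\varepsilon^2$. By Cauchy–Schwarz, $\langle t\rangle\le Tz$. Lemma A-2-1 gives $\langle D\rangle\le M(K-\kappa z^2)$. Averaging Lemma A-2-3 and using $C\varepsilon^2\le T$, we obtain

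$$0\le\kappa\langle G\rangle\le\langle D\rangle+KM(1+z)\le M(2K+Kz-\kappa z^2).$$

Hence $z\lesssim1$, and

$$\langle G\rangle\lesssim M,\qquad\langle D\rangle\le KM,\qquad\langle t\rangle\lesssim T,\qquad\beta^2\langle s^2\rangle\lesssim\varepsilon^2.\tag{3}$$

*Step 2: policy recovery.* For logarithmic penalties $\nu(B)\le G$. Lemma A-2-2(a) and Equation 3 give $\langle\mathrm{TV}\rangle\lesssim LT$. Lemma A-2-1(b) transfers this bound to $\rho$.

*Step 3: regret.* Let $v=\beta\log\mathbb E_\mu e^{r^*/\beta}$ and $\ell=\mathbb E_\nu(v-r^*)_+\in[0,R]$. By the Gibbs variational inequality, every comparator $\pi'$ satisfies $\mathbb E_{\pi'}r^*\le v+\beta\mathbb D_{\rm KL}[\pi'\|\mu]$ on each prompt. Apply Lemma A-2-1(b) to $\ell/R$, and then Lemma A-2-2(b). Since $T\le1$ and $\varepsilon^2\le\beta$,

$$\mathcal V(\pi')-\mathbb E\,\mathcal V(\hat\pi)\le\beta\,\mathbb D_{\rm KL}[\pi'\|\mu]+K(\beta+\langle U\rangle).$$

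It remains to bound $\langle U\rangle$.

For logarithmic penalties, $a/\log(ea)$ increases on $a\ge1$. Hence $\beta\sqrt f\le\log(ef)/\log(e/\beta)$ on $B$, and $\langle U\rangle\lesssim LT/\log(e/\beta)$.

For $0<\alpha\le1$, put $u=\beta\sqrt f\le1$. Then $u\le(u^2/w)^{\alpha/(1+\alpha)}(w^\alpha)^{1/(1+\alpha)}$ and $\mathbb E_\nu[u^2/w]\le\beta^2s^2$. By Hölder's inequality and Equation 3,

$$\langle U\rangle\lesssim\varepsilon^{2\alpha/(1+\alpha)}M^{1/(1+\alpha)}=\beta^{2\alpha/(1+\alpha)}T.$$

For $\alpha<0$, we have $U\le\nu(B)\le\nu(B)^{1/(1-\alpha)}=G^{1/(1-\alpha)}c^{-\alpha/(1-\alpha)}$. Hölder's inequality gives $\langle U\rangle\lesssim(C^{-\alpha}T)^{1/(1-\alpha)}$. Both theorems follow.

For the remark on HyPO, the regularized suboptimality on a prompt is

$$\beta\,\mathbb D_{\rm KL}[\nu\|\pi]=\mathbb E_\pi r^*-\mathbb E_\nu r^*+\beta D\le R\,\mathrm{TV}+\beta D.$$

It lies in $[0,2R]$ when the rewards generating $\Pi$ lie in $[0,R]$. Equation 3 and Lemma A-2-1(b) give the claim. ∎

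# Appendix A-2

This appendix supplies the three lemmas used above. The first follows the standard exponential-moment argument for likelihood methods (e.g., Zhang 2006).

**Lemma A-2-1.** The constants $b(x,\nu)$ can be chosen so that, for every $\lambda\ge0$:

(a) $\lambda\langle D\rangle+\kappa\beta^2\langle s^2\rangle\le K\varepsilon^2$;

(b) $\mathbb E\,\mathbb E_{x\sim\rho}F(x,\hat\pi)\le2\langle F\rangle+2\varepsilon^2$ for every fixed $F$ with values in $[0,1]$.

Proof. By Jensen's inequality, if $\mathbb Ee^{X_\nu}\le1$ for each $\nu\in\Pi$, then $\mathbb EX_{\hat\pi}\le\log|\Pi|$.

Let $\Lambda_i(\nu)$ be the log-likelihood ratio of the $i$-th label under $\nu$ against $\pi$. Note that $\pi$ induces the true law of the label. Put $H(x_i,\nu)=1-\mathbb E[e^{\Lambda_i(\nu)/2}\mid x_i]$. Since $(1-H)e^H\le1$, we may take $X_\nu=\sum_i[\Lambda_i(\nu)/2+H(x_i,\nu)]$. Optimality in Equation 1 gives $\sum_i\Lambda_i(\hat\pi)\ge\lambda\sum_iD(x_i,\hat\pi)$. Therefore

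$$\lambda\langle D\rangle+2\langle H\rangle\le2\varepsilon^2.$$

The quantity $H$ is half the squared Hellinger distance between the two label laws, averaged over the pair. It is therefore at least half the mean squared difference of the label probabilities. For $|a|\le R$, we have $|\sigma(a+a')-\sigma(a)|\ge\sigma'(R+1)\min(|a'|,1)$. It follows that

$$H\gtrsim\mathbb E_{y,y'\sim\mu}\min\left\{\beta^2\left(\log\frac{\nu(y)}{\pi(y)}-\log\frac{\nu(y')}{\pi(y')}\right)^2,1\right\}.$$

Choose $y'$ minimizing the expectation over $y$, and set $b=\log(\nu(y')/\pi(y'))$. Then $H\gtrsim\beta^2\sum_y\mu f$. Since $\beta^2f\le1$ and $q\le2\mu+2(\sqrt q-\sqrt\mu)_+^2$, part (a) follows.

For (b), use $e^{-F}\le1-F/2$ and take $X_\nu=\sum_i[\frac12\mathbb E_xF(x,\nu)-F(x_i,\nu)]$. ∎

**Lemma A-2-2.** Let $h=\min(|g|,1)$. Then $\mathbb E_\pi[h^2/w]\le s^2$ and $\mathbb E_\pi h\le t$. Moreover:

(a) $\mathrm{TV}(\nu,\pi)\le\nu(B)+6t$;

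(b) $\ell\le3\beta+2R\beta t+RU$;

(c) if $t\le1/2$ and $\mathbb E_\pi\psi=0$, then $\mathbb E_\nu[\psi1_{B^c}]\ge-4\,\mathbb E_\pi[h|\psi|]$.

Proof. For both definitions of $w$ we have $\pi/w\le q$. Thus $\mathbb E_\pi[f/w]\le s^2$, and $\mathbb E_\pi\sqrt f\le t$ by Cauchy–Schwarz. The first two claims follow from $h^2\le f$.

Write $\nu=\pi e^g/Z$ with $Z=\mathbb E_\pi e^g$. Pointwise, $e^g\ge1-h$ and $|e^g1_{B^c}-1|\le2h$. So if $t\le1/2$, then $1/Z\le1+2t\le2$.

(a) This is trivial for $t>1/2$. Otherwise $\nu/\pi-1\le(1+2h)(1+2t)-1\le4h+2t$ outside $B$. Now sum $(\nu-\pi)_+$ over $B$ and its complement.

(b) This is trivial for $2\beta t\ge1$. Otherwise Markov's inequality for $\sqrt f$ gives $\pi(|g|>2t)\le1/2$, so $Z\ge e^{-2t}/2$. We have $v-r^*=\beta[g-\log Z+\log(\mu/\nu)]$ and $v-r^*\le R$. Hence

$$(v-r^*)_+\le\min(R,\beta g_+)+\beta(\log2+2t)+\beta\left(\log\frac\mu\nu\right)_+.$$

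The first term is at most $\beta$ outside $B$, and at most $R\beta\sqrt f$ on $B$. The last term has $\nu$-mean at most $\beta/e$.

(c) Use $\mathbb E_\nu[\psi1_{B^c}]=Z^{-1}\mathbb E_\pi[(e^g1_{B^c}-1)\psi]$. ∎

The last lemma is the main step. It says that overrating responses raises the penalty, apart from a saving controlled by the coverage of $\pi_\beta$ alone.

**Lemma A-2-3.** On every prompt,

$$\kappa G\le D+K\begin{cases}Lt+c\varepsilon^2,&\text{logarithmic penalties},\\ c^\alpha t^{1-\alpha},&0<\alpha\le1\quad(\text{with }t^0=1),\\ t,&\alpha<0.\end{cases}$$

Proof. Write $\phi$ for $\phi_\alpha$, or for $\log$ in the KL case. All penalties are nonnegative because $\sum q\le1$. By concavity, $0\le P_x(\pi)=\mathbb E_\pi\phi(w)\le\phi(c)$. In particular $c\ge1$ and $D\ge-\phi(c)$. We will use

$$\log a\le2L+a\varepsilon^2\qquad(a>0).\tag{4}$$

*Case $t>1/2$.* For logarithmic penalties, $G\le\log(e/\beta^2)\le2L$ and $-D\le2L+c\varepsilon^2$. For $\alpha>0$, $G\le\mathbb E_\nu w^\alpha\le\alpha D+c^\alpha$. For $\alpha<0$, $G\le1$ and $-D\le1/|\alpha|$. Each gives the claim.

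In the remaining cases, put $\psi=\phi(w)-P_x(\pi)$, so that $\mathbb E_\pi\psi=0$.

*Case $t\le1/2$, logarithmic penalties.* We first show that

$$D\ge\mathbb E_\nu[\psi1_{B^c}]-\nu(B)+\mathbb E_\nu\left[1_B\log\frac\nu{cq}\right].\tag{5}$$

For $P^0$, we have $D=\mathbb E_\nu\psi$ and $\psi\ge\log(\nu/(cq))$, because $\nu\le1$. For $P^{\rm KL}$, we have $D=\mathbb E_\nu[\psi+\log(\nu/\pi)]$. This integrand is at least $\log(\nu/(cq))$, which handles $B$. Outside $B$, use

$$\sum_{B^c}\nu\log\frac\nu\pi\ge\nu(B^c)-\pi(B^c)\ge-\nu(B).$$

This proves Equation 5.

Apply $\log a\ge1-1/a$ with $a=\nu/(ecqf)$. The last term of Equation 5 is then at least $G+\nu(B)-et^2$. By Lemma A-2-2(c),

$$G\le D+et^2+4\,\mathbb E_\pi[h|\psi|].$$

Equation 4 and $\log(1/w)\le w^{-1/2}$ give

$$|\psi|\le|\log w|+\log c\le4L+\varepsilon^2(w+c)+w^{-1/2}.$$

Hence $\mathbb E_\pi[h|\psi|]\le4Lt+2c\varepsilon^2+s$. The claim follows because $s\le t$.

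*Case $t\le1/2$, $\alpha\ne0$.* Here $D=\mathbb E_\nu\psi$. On $B$ we have $q\le s^2$, so $w\ge c/t^2\ge4c$. Thus on $B$,

$$\psi\ge\phi(w)-\phi(c)\ge\frac{1-4^{-|\alpha|}}{|\alpha|}\begin{cases}w^\alpha,&\alpha>0,\\ c^\alpha,&\alpha<0.\end{cases}$$

Lemma A-2-2(c) gives $\kappa G\le D+4\mathbb E_\pi[h|\psi|]$.

For $\alpha<0$, conclude with $|\psi|\le1/|\alpha|$. For $\alpha>0$, use $|\psi|\le(w^\alpha+c^\alpha)/\alpha$, the bound $t\le t^{1-\alpha}$, and Hölder's inequality in the form

$$\mathbb E_\pi[hw^\alpha]\le\mathbb E_\pi[h^{1-\alpha}w^\alpha]\le t^{1-\alpha}c^\alpha.\qquad∎$$

# Appendix A-3

This appendix proves Theorem 4.2, the loss-side column of Table 2, and the two propositions. A supporting lemma is in Appendix A-5.

Put $N=n/d$. In each construction, leftover prompt probability goes to a prompt with a single response. To check coverage, note that a prompt with $j$ responses and an optimal response $y^*$ satisfies, for every $\beta$,

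$$\sum_y\pi_\beta/\mu\le j/\mu(y^*).\tag{6}$$

**Upper bounds.** Take $\varepsilon^2=2/N$ and the comparator $\pi^*$, for which $\mathbb D_{\rm KL}[\pi^*\|\mu]\le\log C$ by Jensen's inequality.

In Theorem 3.2, choose $\beta^2=\sqrt C\varepsilon/\log C$. Since $C\le1/\varepsilon$, we have $\sqrt C\varepsilon\le\beta\le\varepsilon^{1/4}$, and so $L\le4\log(e/\beta)$. This gives the upper bound of Theorem 4.2.

In Theorem 3.3, choose $\beta=(\sqrt C\varepsilon)^{(1+\alpha)/2}$ for $0<\alpha\le1$, and $\beta=\varepsilon^{1/(2-\alpha)}$ for $\alpha<0$.

**Lower bounds for $\alpha\le1$ and KL.** Fix $\beta,\lambda>0$. We use the following parameters, where $\iota>0$ is a small constant and $N$ is large.

| Penalty | $\beta_0$ | $p$ | $\gamma$ | $\delta$ | $m$ | $\omega$ |
|---|---|---|---|---|---|---|
| logarithmic | $(C/N)^{1/4}/\sqrt{\log C}$ | $\frac13\beta_0\log C$ | $4p/C$ | $1$ | $\iota p$ | $1/2$ |
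| $0<\alpha\le1$ | $N^{-(1+\alpha)/4}$ | $\frac1{10}N^{-(1-\alpha)/4}$ | $p$ | $1$ | $\iota\beta_0$ | $1/2$ |
| $\alpha<0$ | $N^{-1/(4-2\alpha)}$ | $1/10$ | $p$ | $\beta_0^{1-\alpha}$ | $\iota\beta_0$ | $m$ |

It suffices to force regret $\gtrsim m$. In the first row, $N\ge2C^2$ gives $\beta_0\le N^{-1/8}$ and $N^{-1/4}\le3p\le N^{-1/8}\sqrt{\log N}$. The requirements on $N$ below are therefore uniform in $C$.

*Step 1: large $\beta$.* Suppose $\beta>\beta_0$. Take $\mathcal R=\{r^*\}$ and one prompt with two responses. The better one has reference probability $2/C$ and a reward advantage of $\beta_0\log(C/2-1)$. The output $\pi_\beta$ chooses it with probability at most $1/2$, so the regret is at least $\frac14\beta_0\log C\gtrsim m$.

*Step 2: construction for $\beta\le\beta_0$.* Take $d$ blocks of two prompts each. Every block has a true and an alternative reward, and $\mathcal R$ consists of all $2^d$ combinations.

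The *saving prompt* has probability $p/d$ and two responses with reference probabilities $(\gamma,1-\gamma)$, where $\gamma\le1/10$. Its true rewards are $(\beta\log\frac{1-\gamma}\gamma,0)$, so $\pi_\beta$ is uniform. The alternative lowers the first reward by $\beta\delta$. This moves mass $\eta=\frac12-\sigma(-\delta)\in[\delta/5,\delta/4]$ to the second response.

Put $A=\phi(1/\gamma)-\phi(1/(1-\gamma))$. The penalty $P^\alpha$ falls by $\eta A$. The penalty $P^{\rm KL}$ falls by at least $\eta A-4\eta^2\ge\eta A/2$, since $A\ge\log9$ in that case. So the penalty always falls by at least $\delta A/10$.

The *trap prompt* has probability $m/d$ and three responses with reference probabilities $(\omega,\zeta,1-\omega-\zeta)$, where $\zeta=1/(100Nm)$. The true rewards are $(\frac12,0,0)$ and the alternative rewards are $(\frac12,1,0)$. For large $N$, $\zeta$ is the smallest of the three probabilities and $\zeta e^{1/(2\beta)}\ge1$. The alternative policy then puts at least half its mass on the second response and loses reward at least $1/4$.

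For $\alpha\ge0$ and KL, the alternative raises the penalty on the trap prompt by at most $A'=\phi(1/\zeta)$. For $\alpha<0$, it raises it by at most

$$\frac{\mathbb E_{\pi_\beta}\mu^{|\alpha|}}{|\alpha|}\le\frac{m^{|\alpha|}+e^{-1/(2\beta)}/m}{|\alpha|}\le\frac{2m^{|\alpha|}}{|\alpha|}=:A'.$$

All rewards lie in $[0,1]$ for large $N$. By Equation 6, the coverage at every temperature is at most $2p/\gamma+3m/\omega+1\le C/2+4\le C$.

*Step 3: the saving pays for the trap.* For small $\iota$ we have $p\delta A>40mA'$:

- In the first row, $A\ge\frac14\log N$ and $A'\le\log N$.
- In the second, $p\delta A\gtrsim N^{-(1-\alpha)^2/4}$ and $mA'\lesssim\iota^{1+\alpha}N^{-(1-\alpha)^2/4}$.
- In the third, $p\delta A\gtrsim\beta_0^{1-\alpha}$ and $mA'\lesssim(\iota\beta_0)^{1-\alpha}$.

*Step 4: the alternative is selected.* Fix a block and consider three events.

1. The saving prompt occurs at least $Np/2$ times and the trap prompt at most $2Nm$ times. By Chebyshev's inequality, this has probability tending to one.
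2. The second response of the trap prompt is never sampled. This has probability at least $1-2Nm\zeta=0.98$.
3. The alternative has strictly greater likelihood on the saving prompt. Here $k=2Np\gamma(1-\gamma)$ tends to infinity and $k(\beta\delta)^2\le1$ in each row. By Lemma A-5-1, this has probability at least $1/3$.

For large $N$, all three hold with probability at least $1/4$. The alternative then has both greater likelihood and smaller empirical penalty on the block. Equation 1 separates over blocks, so the alternative is selected whatever the value of $\lambda$. Summing over blocks, the expected regret is at least $m/16$.

**Lower bound for $\alpha>1$.** Take two equally likely prompts and one alternative reward. On the first prompt, the reference probabilities are $(\gamma,1-\gamma)$, the true rewards are $(1,1)$, and the alternative rewards are $(0,1)$. On the second, the reference is uniform, the true rewards are $(1,0)$, and the alternative rewards are $(0,1)$. The coverage is $2$.

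As $\gamma\to0$, the alternative lowers the penalty on the first prompt by an amount asymptotic to $(1-e^{-1/\beta})\gamma^{1-\alpha}/\alpha$, which is unbounded. The penalty on the second prompt is constant, and log-likelihood differences are bounded. For small $\gamma$, the alternative is therefore selected whenever the first prompt occurs in the data. The expected regret is at least $1/8$. ∎

**Proof of Proposition 4.4.1.** Use $d$ saving prompts with $p=1$, $\gamma=2/C$ and $\delta=\sqrt{C/N}/(2\beta)$. Each of the $2^d$ rewards, taken as the truth, gives an instance in $\mathcal I(C,d)$.

Changing one coordinate moves $\pi_\beta$ by at least $\delta/5$ in total variation on that prompt. The KL divergence between the two data laws is at most $2N\gamma(\beta\delta)^2/8=1/8$, by the logistic bound in Appendix A-5. By Pinsker's inequality, every test of that coordinate has average error at least $3/8$. Averaging over coordinates, as in Assouad's method (Tsybakov 2009), gives expected error $\gtrsim\delta$. ∎

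**Proof of Proposition 4.4.2.** Put $\zeta=1/(100n)$ and $\beta_0=1/(2\log(100n))$. If $\beta>\beta_0$, use Step 1 with $C=8$.

Otherwise take one prompt with the following responses:

- one response of reference probability $\frac12-\zeta$ and reward $\frac12$;
- $j>\zeta^{-2}$ paraphrases, each of probability $1/(2j)$ and reward $\frac12$;
- one response $y_0$ of probability $\zeta$, with true reward $0$ and alternative reward $1$.

The point mass on the first response is optimal and has coverage below $4$. We have $P^0(\pi_\beta)\ge\frac12\log(2j)>\log(1/\zeta)$. The alternative policy is a mixture of $\pi_\beta$ and the point mass on $y_0$, so its penalty is strictly smaller.

With probability at least $0.98$, $y_0$ is never sampled. The likelihoods then tie and the alternative is selected. Its regret is at least $1/4$, since $\zeta e^{1/(2\beta)}\ge1$. ∎

# Appendix A-4

This appendix proves the reward-side column of Table 2. Constants may also depend on $C$ and $d$. In Equation 2, $P^{\rm KL}$ only increases $\beta$, so it is covered by the arguments for $\alpha\le0$ with $\lambda=0$. With $w=1/\mu$, the output is

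$$\tilde\pi\propto\mu\exp\big((\hat r-\lambda\phi(w))/\beta\big).$$

**Upper bounds.** Apply both parts of Lemma A-2-1 at temperature one with no penalty. After centering on each prompt, $\Delta=\hat r-r^*$ satisfies $|\Delta|\le2R$, and $\xi^2=\mathbb E_\mu\Delta^2$ has mean $O(1/n)$ over the data and the prompt. Also $|\Delta|\le\xi\sqrt w$.

Let $w^*$ be the least value of $w$ among optimal responses, so that $\mathbb E_xw^*\le C$. Compare $\tilde\pi$ with the point mass on that response in Equation 2. The regret on a prompt is at most $R$, and hence at most

$$\beta\log w^*+\min\{R,\lambda\phi(w^*)\}+\xi\sqrt{w^*}+\mathbb E_{\tilde\pi}(\Delta-\lambda\phi(w))_+.\tag{7}$$

The third term has mean $O(n^{-1/2})$.

For $\alpha\le0$, take $\lambda\le\beta=4R/\log n$. The first two terms have mean $O(1/\log n)$. Since $\phi\le\log$, we have $\tilde\pi/\mu\le n^{1/4}(w^*)^2$. The last term is at most $\min(2R,n^{1/8}w^*\xi)\lesssim n^{1/16}\sqrt{w^*\xi}$, whose mean is $O(n^{-3/16})$.

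For $0<\alpha\le1$, take $\beta=1/n$. We have $|\Delta|\lesssim(\xi^2w)^{\alpha/(1+\alpha)}$, so Young's inequality bounds the last term by $K(\lambda+\xi^2\lambda^{-1/\alpha})$. The second term has mean $O(\lambda)$. Choose $\lambda=n^{-\alpha/(1+\alpha)}$.

For $\alpha>1$, take $\beta=1/n$. The second term is $O(\lambda^{1/\alpha}w^*)$. Young's inequality bounds the last term by $K(\lambda+(\xi^{2\alpha}/\lambda)^{1/(2\alpha-1)})$. Apply Jensen's inequality and choose $\lambda=n^{-\alpha^2/(3\alpha-1)}$.

**Lower bounds.** Fix $\beta,\lambda$, and let $W$ be the worst-case regret. We may assume $W\le1/16$.

Consider a prompt with two responses, the rarer having probability $1/w$ with $w\ge4$. The output weights the two equally when the fitted advantage of the rarer one is

$$\Psi(w)=\beta\log(w-1)+\lambda\left[\phi(w)-\phi\!\left(\frac w{w-1}\right)\right].$$

We use two instances, each with coverage at most $4$.

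First, give the prompt probability $1/w$, take $\mathcal R=\{r^*\}$, and make the rare response better by $\min(1,\Psi(w))$. This yields

$$\min(1,\Psi(w))\le2wW.\tag{8}$$

Taking $w=4$ shows that $\beta+\lambda\lesssim W$.

Second, give the prompt probability $m$, and set $w=2nm\theta^2\ge4$. The rare response is worse by $\theta/2$ under the truth and better by $\theta/2$ under an alternative. Lemma A-5-1 applies when $\theta\le\theta_0$, a small absolute constant. Therefore

$$W\ge m\theta/12\qquad\text{or}\qquad\Psi(w)>\theta/2.\tag{9}$$

For $\alpha\le0$, we have $\Psi(w)\lesssim W\log w$. Equation 9 with $m=1$ and $\theta=\theta_0$ gives $W\gtrsim1/\log n$.

For $0<\alpha\le1$, we have $\Psi(w)\lesssim Ww^\alpha$. Equation 9 with $m=n^{-\alpha/(1+\alpha)}$ and $\theta=\theta_0$ gives $W\gtrsim m$.

For $\alpha>1$, Equation 8 at $w=1/(4W)$ gives $\lambda\lesssim W^\alpha$. Take $m=1$ and $\theta=n^{-\alpha/(3\alpha-1)}$, so that $(\theta w)^\alpha=2^\alpha\theta$. By Equation 9, either $W\gtrsim\theta$ or $\theta\lesssim W\log n+(W/\theta)^\alpha\theta$. Both imply $W\gtrsim\theta/\log n$. ∎

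# Appendix A-5

This appendix supplies the lemma used in the lower bounds.

**Lemma A-5-1.** Consider a prompt with two responses whose true reward gap lies in $[-1,1]$, and an alternative reward that shifts this gap by $\pm\theta$, with $\theta>0$. Let $k$ be the expected number of samples that show this prompt with two distinct responses. There is an absolute constant $k_0$ such that, if $k\ge k_0$ and $k\theta^2\le1$, the alternative has strictly greater likelihood on this prompt with probability at least $1/3$.

Proof. The log-likelihood ratio is a sum of $n$ independent, identically distributed terms. Each term vanishes outside an event of probability $k/n$. On that event it takes two values of opposite sign that differ by $\theta$.

Since $\sigma'\le1/4$, the KL divergence between the two label laws is at most $\theta^2/8$. So the conditional mean of a term is at least $-\theta^2/8$. Its conditional variance is at least $\sigma'(1)\theta^2\ge\theta^2/6$.

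The sum therefore has mean at least $-k\theta^2/8$ and variance at least $k\theta^2/6$. Each centered term is bounded in absolute value by $\theta$. By the Berry–Esseen theorem, the distribution function of the standardized sum is within $\sqrt{6/k}$ of the standard normal distribution function $\Phi$. The sum is thus positive with probability at least

$$\Phi(-\sqrt6/8)-\sqrt{6/k}\ge0.37-\sqrt{6/k},$$

which exceeds $1/3$ for large $k$. ∎
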